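\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T5]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}

\title{The Exact Price of Dropping Monotonicity\\ in Online Submodular Packing with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thắng and Dürr studied online packing with predictions, where a fractional solution is evaluated by the multilinear extension of a monotone function. They noted that their analysis uses monotonicity only once. We determine what is lost without it. For non-negative submodular objectives and adversarial arrivals, we give the exact trade-off between consistency $c$ and robustness $r$ for every row sparsity $d$. Without constraints, the frontier is $\sqrt c+\sqrt r=1$ for deterministic fractional algorithms and $r=\sqrt c-c$ for randomized ones, where $1/4\le c\le 1$. The second curve beats a coin flip between the prediction and an optimal online algorithm, whereas for $d\ge2$ the coin flip is optimal. At consistency $1-\delta$ with $\delta\le3/4$, the best robustness is $\Theta(\delta^2/d)$ deterministically and $\Theta(\delta/d)$ with randomization. The lower bounds use weighted directed cuts and need no complexity assumption. We also show that $\sqrt c+\sqrt r=1$ is the exact deterministic frontier of fractional ad allocation with non-negative submodular valuations, for any number of buyers.
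\end{abstract}

\section{Introduction}

An online algorithm commits to each decision before seeing the rest of its input \cite{BE}. An algorithm with predictions \cite{LV} also receives advice, which may be wrong. Its \emph{consistency} compares it with the solution that the advice suggests, and its \emph{robustness} compares it with the optimum. The basic question for a given problem is which pairs of guarantees can hold together.

Following the work of Bamas, Maggiori and Svensson \cite{BMS} on covering, Thắng and Dürr \cite{TD} considered this question for packing with non-linear objectives. In their model a fractional solution is evaluated by the multilinear extension, so it acts as a product distribution. The objective is monotone, and a footnote to their main proof points out that a single step uses this assumption. Their conclusion asks for lower bounds. One might hope that monotonicity can be removed at the cost of a constant factor, as often happens in submodular maximization.

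Two elements show that it cannot. Let $p$ and $q$ share the constraint $x_p+x_q\le1$. Element $p$ comes first, is predicted, and has profit $1$. A deterministic $c$-consistent algorithm must set $x_p\ge c$. Then $q$ arrives and pays a large amount $M$ provided that $p$ is not selected. The objective $x_p+Mx_q(1-x_p)$ is non-negative and submodular, and the robustness is at most $(1-c)^2+1/M$. Following the prediction hurts twice: it takes the capacity of $q$, and it destroys the value of $q$. A randomized algorithm can make both losses occur on the same event. Randomization therefore matters in this fractional problem, unlike for concave objectives, where a randomized algorithm can be replaced by its mean.

In this paper we find the exact trade-offs, with and without randomization.

\subsection{Problem and Model}

\paragraph{Packing problem.}
There is a finite set $\cE$ of elements and a function $f:2^{\cE}\to\mathbb R_{\ge0}$. Throughout, $f$ is \emph{submodular}: $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$. It need not be monotone. Its multilinear extension is $F(x)=\E f(R)$, where $R$ contains each $e$ independently with probability $x_e$. We maximize $F(x)$ over $x\in[0,1]^{\cE}$ subject to $\sum_e b_{i,e}x_e\le1$ for every row $i$, where $b_{i,e}\ge0$. The \emph{row sparsity} is at most $d$ if no row has more than $d$ positive entries. The unconstrained problem is a case of $d=1$.

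\paragraph{Online packing problem.}
Elements arrive in adversarial order. With $e$, the algorithm receives its column and a bit telling whether $e$ belongs to the predicted set $P$. It then fixes $x_e$ irrevocably. It knows $d$ and can evaluate $f$ on sets of released elements. We place no limit on computation. A randomized algorithm must be feasible for every outcome of its coins, and the instance does not depend on these coins.

\paragraph{Consistency and robustness.}
On an instance $I$, let $\cA(I)=\E F(x)$ be the value of the algorithm and $\cO(I)$ the fractional optimum. Let $\cP(I)=f(P)$ if $\one_P$ is feasible, and $\cP(I)=0$ otherwise. As in \cite{TD}, an algorithm is $c$-consistent and $r$-robust if
\[
\cA(I)\ge\max\{c\,\cP(I),\ r\,\cO(I)\}\qquad\text{for all } I.
\]
We then say that it \emph{achieves} $(c,r)\in[0,1]^2$. Since $\cO\ge\cP$, it also achieves $(\max\{c,r\},r)$.

A curve $(c(\eta),r(\eta))$, $0\le\eta\le1$, is the \emph{frontier} of a class of algorithms if the pairs achieved in the class are exactly those with $c\le c(\eta)$ and $r\le r(\eta)$ for some $\eta$. Small $\eta$ means high confidence in the prediction.

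\subsection{Approach and Contribution}

Write $D=\max\{d,2\}$ and $r_d=(D-1)/D^2$, so that $r_1=r_2=1/4$.

\begin{theorem}\label{thm:det}
For non-negative submodular objectives and row sparsity at most $d$, where $d\ge1$, the frontier of deterministic algorithms is
\[
c=1-\eta+\eta^2r_d,\qquad r=\eta^2r_d .
\]
For $d\le2$ this is the curve $\sqrt c+\sqrt r=1$ with $c\ge1/4$.
\end{theorem}

\begin{theorem}\label{thm:rand}
For non-negative submodular objectives and row sparsity at most $d$, the frontier of randomized algorithms is the following.
\begin{enumerate}
\item[(i)] For $d=1$, and for the unconstrained problem, it is $c=(1-\frac\eta2)^2$, $r=\frac\eta2(1-\frac\eta2)$. This is the curve $r=\sqrt c-c$ with $c\ge1/4$.
\item[(ii)] For $d\ge2$, it is $c=1-\eta+\eta r_d$, $r=\eta r_d$.
\end{enumerate}
\end{theorem}

The line in (ii) is obtained by a coin flip between following the prediction and ignoring it. Without constraints, the coin flip gives only $c+3r=1$. For example, at consistency $9/16$ the best robustness is $1/16$ for deterministic algorithms, $7/48$ for the coin flip, and $3/16$ for randomized algorithms. The algorithm for the last bound is integral in the unconstrained problem and evaluates two marginal values per element.

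All lower bounds hold for a $0/1$ matrix and a feasible prediction, even if the matrix, the prediction and the arrival order are announced in advance. Only the objective is hidden. It is the cut function of an acyclic digraph with exponentially growing weights.

The main difficulty is the randomized lower bound. The algorithm sees the arcs that leave a new element, so it can correlate its decision negatively with earlier ones. This really helps: Proposition~\ref{prop:blind} shows that without looking at $f$ one cannot beat the coin flip. We direct the arcs towards two moving averages of the past decisions. When the ratio of their speeds equals a Lagrange multiplier, the gain from any such correlation is, up to a small error, the increment of a bounded potential. It therefore vanishes on average. What remains is the maximization of a quadratic in two variables.

\paragraph{Relation to the bounds of \cite{TD}.}
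The main theorem of \cite{TD} concerns monotone objectives that are $(\lambda,\mu)$-locally-smooth, meaning that $\sum_{e\in S}\nabla_eF(x)\ge\lambda f(S)-\mu F(x)$ for all $S$ and $x$, with $\lambda,\mu\ge0$. This condition already implies approximate monotonicity. Take $S$ to be the coordinates with negative derivative. Then $F'\ge-\mu F$ along the segment from $x$ to any $y\ge x$, so $F(y)\ge e^{-\mu}F(x)$. In particular, a directed cut is in general not locally smooth, and our theorems treat objectives outside that condition. Our instances also show that the logarithmic robustness stated in \cite{TD} needs further assumptions, even for linear objectives (Section~\ref{sec:app}).

\paragraph{Ad-auctions problem.}
We also consider the allocation of items to buyers with non-negative submodular valuations. A row then contains one variable per buyer, but these variables are released together. Theorem~\ref{thm:ads} shows that the deterministic frontier is $\sqrt c+\sqrt r=1$ for any number of buyers.

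\subsection{Related work}

Without predictions or constraints, a uniformly random set gives a $1/4$ fraction of the optimum of a non-negative submodular function \cite{FMV}. Buchbinder, Feldman and Schwartz \cite[Theorem~1.1]{BFS} proved that no online algorithm without preemption does better, even on weighted directed cuts. Theirs is the closest earlier lower bound, and we take from it the use of directed cuts. It is the endpoint $\eta=1$ of Theorem~\ref{thm:rand}(i).

For several buyers with non-monotone valuations, Ganz, Nuti and Schwartz \cite{GNS} obtained the tight ratio $1/4$ with a randomized algorithm, building on \cite{HKFK}. Our allocation algorithm shares their idea of bounding the probability with which a buyer gets an item. Our algorithm for $d=1$ maintains two disjoint solutions, a known device for non-monotone objectives \cite{GRST,HCCW}.

With predictions, Grigorescu, Lin and Song \cite{GLS} average the advice with the output of an online algorithm for monotone concave packing. They ask when such simple combinations are optimal. Theorem~\ref{thm:rand} answers the analogous question for the coin flip in our setting. For matching and ad-auctions, trade-offs go back to Mahdian, Nazerzadeh and Saberi \cite{MNS}. Jin and Ma \cite{JM} found the exact frontier for two stages, and \cite{CJS,LMP} give improved guarantees for online arrivals. All these objectives are monotone. We know of no earlier consistency--robustness frontier for non-monotone submodular objectives.

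\section{Lower Bounds for Packing Problems}\label{sec:lower}

\paragraph{Formulation.}
Fix $N\ge d$. The elements $e_1,\dots,e_{2N}$ are $p_1,q_1,\dots,p_N,q_N$, in order of arrival, and $P=\{p_1,\dots,p_N\}$. For $d=1$ there are no constraints besides $x\in[0,1]^{\cE}$. For $d\ge2$ there is a row $\sum_{e\in C}x_e\le1$ for every set $C$ of $d$ elements with $|C\cap P|\le1$. The prediction is feasible, and so is every singleton.

Each $e_k$ has a \emph{target} $Z_k(x)$. This is a linear form in $x_{e_1},\dots,x_{e_{k-1}}$ whose coefficients are non-negative and sum to at most $1$. The targets of predicted elements involve only unpredicted elements. For $\varepsilon>0$ and $M=1+1/\varepsilon$, let $I_k$ be the instance on all $2N$ elements with objective
\[
F_k(x)=\sum_{j=1}^k M^j\,x_{e_j}\bigl(1-Z_j(x)\bigr).
\]
This polynomial is multilinear. It extends the cut function of a weighted acyclic digraph in which $e_j$ has arcs to earlier elements and to a sink that is never selected. Such a function is non-negative and submodular.

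\begin{lemma}\label{lem:test}
Suppose that an algorithm achieves $(c,r)$, and let $x$ be its output on $I_{2N}$. Then $\E[x_{e_k}(1-Z_k(x))]$ is at least $r-\varepsilon$ for every $k$, and at least $c-\varepsilon$ if $e_k\in P$.
\end{lemma}
\begin{proof}
The objectives of $I_k$ and $I_{2N}$ agree on subsets of the first $k$ elements. So the first $k$ decisions have the same joint distribution on both instances. As $\sum_{j<k}M^j\le\varepsilon M^k$,
\[
\cA(I_k)\le M^k\bigl(\E[x_{e_k}(1-Z_k(x))]+\varepsilon\bigr).
\]
Selecting $e_k$ alone gives $\cO(I_k)\ge M^k$. If $e_k\in P$, then $Z_k(\one_P)=0$, so $\cP(I_k)\ge M^k$.
\end{proof}

Below, $X_j=x_{p_j}$ and $Y_j=x_{q_j}$ denote the decisions on $I_{2N}$.

\subsection{Deterministic algorithms}

\begin{lemma}\label{lem:det-lower}
If a deterministic algorithm achieves $(c,r)$ with $0<r\le c$, then $c\le1+r-\sqrt{r/r_d}$.
\end{lemma}
\begin{proof}
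Take $\varepsilon<r$ and put $c'=c-\varepsilon$ and $r'=r-\varepsilon$. Give $p_j$ the target $Y_{j-1}$, with $Y_0=0$, and give $q_j$ the target $X_j$. By Lemma~\ref{lem:test},
\[
X_j(1-Y_{j-1})\ge c'>0,\qquad Y_j(1-X_j)\ge r'>0 .
\]
Define $\ell_0=0$, $u_j=c'/(1-\ell_{j-1})$ and $\ell_j=r'/(1-u_j)$. These numbers do not depend on $N$. By induction, the two inequalities show for all $j\le N$ that the denominators are positive and that $X_j\ge u_j$ and $Y_j\ge\ell_j$. Since $N$ is arbitrary, both sequences are defined for all $j$ and bounded by $1$. They are non-decreasing, because $\ell_1\ge\ell_0$ and both recursions are increasing maps.

Let $u$ and $\ell$ be their limits, and put $v=1-u$. Then
\[
\ell v=r',\qquad c'=(1-v)(1-\ell)=1+r'-(\ell+v).
\]
We claim that $(\ell+v)^2\ge\ell v/r_d$. For $d=1$ this is the AM--GM inequality. For $d\ge2$, take $N=j+d$. The row $\{p_j,q_j,\dots,q_{j+d-2}\}$ gives $u_j+(d-1)\ell_j\le1$, so $v/\ell\ge d-1$. As $(1+y)^2/y$ increases for $y\ge1$, we get $(\ell+v)^2/(\ell v)\ge d^2/(d-1)$, as claimed.

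Hence $c'\le1+r'-\sqrt{r'/r_d}$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Randomized algorithms}

Let $K_1=[0,1]^2$, and for $d\ge2$ let
\[
K_d=\{(u,\ell)\in[0,1]^2:\ d\ell\le1,\ u+(d-1)\ell\le1\}.
\]
The next lemma reduces an arbitrary algorithm to a choice of one level $u$ for predicted elements and one level $\ell$ for the others.

\begin{lemma}\label{lem:potential}
Suppose that a randomized algorithm achieves $(c,r)$. For all $0<\alpha\le1$ and $\beta>0$,
\[
c+(\alpha+\beta)r\le\max_{K_d}\Psi,\qquad\text{where }\ \Psi(u,\ell)=u(1-\ell)+\alpha\ell(1-u)+\beta\ell(1-\ell).
\]
\end{lemma}
\begin{proof}
Fix $0<h<1$. Define $U_0=L_0=0$ and
\[
U_j=U_{j-1}+h(X_j-U_{j-1}),\qquad L_j=L_{j-1}+\alpha h(Y_j-L_{j-1}).
\]
Each of these is a linear form in $x$ with coefficients in $[0,h]$ that sum to at most $1$. Give $p_j$ the target $L_{j-1}$, and give $q_j$ the target $(\alpha U_j+\beta L_{j-1})/(\alpha+\beta)$. Put
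\[
W_j=\alpha(1-U_j)+\beta(1-L_{j-1}),\qquad T_j=X_j(1-L_{j-1})+Y_jW_j .
\]
By Lemma~\ref{lem:test},
\begin{equation}\label{eq:T-lower}
\E T_j\ge c-\varepsilon+(\alpha+\beta)(r-\varepsilon).
\end{equation}
We now bound the average of the $T_j$ from above, for every outcome of the coins.

\smallskip\noindent\emph{Potential.} Let
\[
\Phi(u,\ell)=u+\ell-u\ell+\frac\beta\alpha\Bigl(\ell-\frac{\ell^2}2\Bigr),\qquad \Phi_j=\Phi(U_j,L_j).
\]
Then $\Phi_0=0$ and $\Phi_N\le1+\beta/(2\alpha)$. Changing one argument at a time gives the identities
\begin{align*}
\Phi(U_j,L_{j-1})-\Phi_{j-1}&=h(X_j-U_{j-1})(1-L_{j-1}),\\
\Phi_j-\Phi(U_j,L_{j-1})&=h(Y_j-L_{j-1})W_j-\tfrac12\alpha\beta h^2(Y_j-L_{j-1})^2 .
\end{align*}
Add them, divide by $h$, and use $|U_j-U_{j-1}|\le h$:
\begin{align}
T_j&\le U_{j-1}(1-L_{j-1})+L_{j-1}W_j+\frac{\Phi_j-\Phi_{j-1}}h+\frac{\alpha\beta h}2\notag\\
&\le\Psi(U_{j-1},L_{j-1})+\frac{\Phi_j-\Phi_{j-1}}h+\alpha h+\frac{\alpha\beta h}2 .\label{eq:T-upper}
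\end{align}

\smallskip\noindent\emph{Feasibility.} For $d=1$ we have $(U_j,L_j)\in K_1$. For $d\ge2$, let $y$ be the $d$-th largest of $Y_1,\dots,Y_N$. The rows give $dy\le1$ and $X_i+(d-1)y\le1$ for every $i$. Hence $U_j\le1-(d-1)y$, and $(U_j,\min\{L_j,y\})\in K_d$.

At most $d-1$ of the $Y_i$ exceed $y$, and each has coefficient at most $h$ in $L_j$. So $L_j\le y+(d-1)h$. Since $|\partial\Psi/\partial\ell|\le1+\beta$ on $[0,1]^2$, for every $d\ge1$ we obtain
\[
\Psi(U_j,L_j)\le\max_{K_d}\Psi+(1+\beta)(d-1)h .
\]

\smallskip\noindent\emph{Averaging.} Average \eqref{eq:T-upper} over $j=1,\dots,N$ and compare with \eqref{eq:T-lower}:
\[
c+(\alpha+\beta)r\le\max_{K_d}\Psi+(1+\alpha+\beta)\varepsilon+\frac{1+\beta/(2\alpha)}{hN}+O(h).
\]
The hidden constant depends only on $\alpha$, $\beta$ and $d$. Let $\varepsilon\to0$, then $N\to\infty$, then $h\to0$.
\end{proof}

\begin{lemma}\label{lem:rand-lower}
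Suppose that a randomized algorithm achieves $(c,r)$. If $d=1$, then $(2t-1)c+2tr\le t^2$ for all $t\in(1/2,1]$. If $d\ge2$, then $c\le1+r-r/r_d$.
\end{lemma}
\begin{proof}
For $d=1$, take $\alpha=1$ and $\beta=1/(2t-1)$. As $\Psi$ is affine in $u$, it suffices to consider $u\in\{0,1\}$. By AM--GM,
\[
(2t-1)\Psi(1,\ell)=(1-\ell)(2t-1+\ell)\le t^2,\qquad (2t-1)\Psi(0,\ell)=\ell(2t-\ell)\le t^2 .
\]
Multiply the inequality of Lemma~\ref{lem:potential} by $2t-1$.

For $d\ge2$, take $\alpha=1/(d-1)$ and $\beta=d$, so that $\alpha+\beta=1/r_d-1$. On $K_d$ we have $\partial\Psi/\partial u=1-d\ell/(d-1)\ge0$. The maximum is therefore attained at $u=1-(d-1)\ell$, where
\[
\Psi=\bigl(1-d\ell+(d-1)\ell^2\bigr)+\ell^2+d\ell(1-\ell)=1 .\qedhere
\]
\end{proof}

\section{Optimal Algorithms for Packing Problems}\label{sec:upper}

We use the following sampling lemma and a standard consequence of it (compare \cite{FMV}).

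\begin{lemma}[{\cite[Lemma 2.2]{BFNS}}]\label{lem:sample}
Let $g$ be non-negative and submodular. If a random set $R$ contains each element with probability at most $\pi$, not necessarily independently, then $\E g(R)\ge(1-\pi)g(\emptyset)$.
\end{lemma}

\begin{lemma}\label{lem:block}
Let $g$ be non-negative and submodular, with multilinear extension $G$. If $z_e\ge\sigma$ on $S$ and $z_e\le\pi$ outside $S$, then $G(z)\ge\sigma(1-\pi)g(S)$. If $g$ is also monotone, then $G(z)\ge\sigma g(S)$.
\end{lemma}
\begin{proof}
Sample $R$ independently from $z$. Lemma~\ref{lem:sample}, applied to $T\mapsto g(S\setminus T)$ and the random set $S\setminus R$, gives $\E g(R\cap S)\ge\sigma g(S)$. This settles the monotone case. In general, condition on $R\cap S$ and apply the lemma to $T\mapsto g((R\cap S)\cup T)$ and $R\setminus S$. We get $\E g(R)\ge(1-\pi)\E g(R\cap S)$.
\end{proof}

\paragraph{Formulation.}
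We first remove large coefficients. Let $s_e=1/\max\{1,\max_ib_{i,e}\}$, which is known when $e$ arrives. Let $\hat f(S)=\E f(S\cap T)$, where $T$ contains each $e$ independently with probability $s_e$. This function is non-negative and submodular, and its multilinear extension is $\hat F(z)=F((s_ez_e)_e)$. Every feasible $x$ satisfies $x\le s$, and every element of a feasible set has $s_e=1$. Hence
\begin{equation}\label{eq:hat}
\cO(I)\le\max_S\hat f(S),\qquad \cP(I)\le\hat f(P).
\end{equation}

\paragraph{Deterministic algorithm.}
Algorithm~\ref{alg:det} uses two fixed levels, in the spirit of the scaling step of \cite{TD}.

\begin{algorithm}[ht]
\caption{Deterministic algorithm for row sparsity at most $d$.}\label{alg:det}
\begin{algorithmic}[1]
\STATE Set $\ell\gets\eta/D$, $u\gets1-(D-1)\ell$ and $Q\gets\emptyset$.
\FOR{each arriving element $e$}
\IF{$e\in P$ and $Q\cup\{e\}$ is feasible}
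\STATE Add $e$ to $Q$ and set $x_e\gets u$.
\ELSE
\STATE Set $x_e\gets\ell s_e$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:det-upper}
Algorithm~\ref{alg:det} is feasible and achieves $(1-\eta+\eta^2r_d,\ \eta^2r_d)$.
\end{lemma}
\begin{proof}
The set $Q$ contributes at most $u$ to a row, and every other element contributes at most $\ell$. So a row has load at most $u+(d-1)\ell\le1$ if its support meets $Q$, and at most $d\ell\le1$ otherwise.

We have $F(x)=\hat F(z)$, where $z$ equals $u$ on $Q$ and $\ell$ elsewhere. Note that $u-\ell=1-\eta\ge0$. By Lemma~\ref{lem:block} and \eqref{eq:hat}, the robustness is at least $\ell(1-u)=\eta^2r_d$. If the prediction is feasible, then $Q=P$, and Lemma~\ref{lem:block} gives consistency $u(1-\ell)=1-\eta+\eta^2r_d$.
\end{proof}

\paragraph{Randomized algorithm for $d=1$.}
Put $t=1-\eta/2$. The proof of Lemma~\ref{lem:rand-lower} identifies two maximizers of $\Psi$, namely $(1,1-t)$ and $(0,t)$. Algorithm~\ref{alg:rand} builds a set $A$ for the first and a set $B$ for the second, and outputs one of them. It treats a predicted element as unpredicted whenever this yields a larger expected gain. We write $y^+=\max\{y,0\}$.

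\begin{algorithm}[ht]
\caption{Randomized algorithm for row sparsity $1$.}\label{alg:rand}
\begin{algorithmic}[1]
\STATE Set $A,B\gets\emptyset$. Declare $A$ \emph{active} with probability $t$, and $B$ otherwise.
\FOR{each arriving element $e$}
\STATE Set $\delta_e\gets(\hat f(A\cup\{e\})-\hat f(A))^+$ and $\delta'_e\gets(\hat f(B\cup\{e\})-\hat f(B))^+$.
\IF{$e\in P$ and $t\delta_e\ge(1-t)\delta'_e$}
\STATE Offer $e$ to $A$.\label{line:trust}
\ELSE
\STATE Offer $e$ to $A$ with probability $1-t$, and to $B$ otherwise.\label{line:split}
\ENDIF
\STATE The set that is offered $e$ accepts it if and only if its marginal value is positive.
\STATE Set $x_e\gets s_e$ if $e$ belongs to the active set, and $x_e\gets0$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rand-upper}
For $d=1$, Algorithm~\ref{alg:rand} is feasible and achieves $(t^2,\ t(1-t))$.
\end{lemma}
\begin{proof}
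Feasibility holds because $x\le s$ and each row has at most one positive entry. From now on $A$ and $B$ denote the final sets. They are disjoint and do not depend on which set is active.

Let $\gamma_e$ be the expected increase of $t\hat f(A)+(1-t)\hat f(B)$ caused by $e$, given the earlier offers. Then
\[
\cA(I)=\hat f(\emptyset)+\sum_e\E\gamma_e .
\]
We have $\gamma_e=t\delta_e$ in line~\ref{line:trust} and $\gamma_e=t(1-t)(\delta_e+\delta'_e)$ in line~\ref{line:split}. For a predicted element, the test selects the larger of these two values. Therefore
\begin{equation}\label{eq:gamma}
\gamma_e\ge t(1-t)(\delta_e+\delta'_e)\ \text{ for all } e,\qquad \gamma_e\ge t\delta_e\ \text{ for } e\in P .
\end{equation}
For any set $S$, add the elements of $A\cup S$ in order of arrival. By submodularity, the marginal value of $e$ is at most $\delta_e$. The same argument applies to $B$, so
\begin{equation}\label{eq:union}
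\hat f(A\cup S)\le\hat f(\emptyset)+\sum_{e\in A\cup S}\delta_e,\qquad
\hat f(B\cup S)\le\hat f(\emptyset)+\sum_{e\in B\cup S}\delta'_e .
\end{equation}

\smallskip\noindent\emph{Robustness.} Since $(A\cup S)\cap(B\cup S)=S$ and $\hat f\ge0$,
\[
\hat f(S)\le\hat f(A\cup S)+\hat f(B\cup S)\le2\hat f(\emptyset)+\sum_e(\delta_e+\delta'_e).
\]
Multiply by $t(1-t)$, take expectations and use \eqref{eq:gamma}. This gives $t(1-t)\hat f(S)\le\cA(I)$ for every $S$, and \eqref{eq:hat} applies.

\smallskip\noindent\emph{Consistency.} Given the earlier offers, an element $e\notin P$ enters $A$ with probability at most $1-t$. Hence $\E[t\delta_e\one_{e\in A}]\le\E\gamma_e$ for $e\notin P$. By \eqref{eq:gamma} and \eqref{eq:union}, $t\,\E\hat f(A\cup P)\le\cA(I)$. Lemma~\ref{lem:sample}, applied to $T\mapsto\hat f(T\cup P)$ and $A\setminus P$, gives $\E\hat f(A\cup P)\ge t\hat f(P)$. So $\cA(I)\ge t^2\cP(I)$.
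\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Lemma~\ref{lem:det-upper} achieves the curve. Conversely, let $(c,r)$ be achieved. We may assume $c\ge r$, and also $r>0$, since otherwise $\eta=0$ works. Put $\eta=\sqrt{r/r_d}$. Lemma~\ref{lem:det-lower} gives $c\le1-\eta+\eta^2r_d$, and $c\ge r$ forces $\eta\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
(i) Lemma~\ref{lem:rand-upper} achieves the curve. Conversely, letting $t\to1/2$ in Lemma~\ref{lem:rand-lower} gives $r\le1/4$. If $c\le1/4$, take $\eta=1$. Otherwise the choice $t=\sqrt c$ gives $r\le t(1-t)$, and we take $\eta=2(1-t)$. The instances used are unconstrained.

(ii) Run Algorithm~\ref{alg:det} with parameter $1$ with probability $\eta$, and with parameter $0$ otherwise. This achieves $\eta(r_d,r_d)+(1-\eta)(1,0)$. Conversely, assume $c\ge r$ and put $\eta=r/r_d$. Lemma~\ref{lem:rand-lower} gives $c\le1-\eta+\eta r_d$, and $c\ge r$ forces $\eta\le1$.
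\end{proof}

\subsection{Applications}\label{sec:app}

\paragraph{Algorithms that ignore the objective.}
Without predictions, the optimal ratio $1/4$ needs no access to $f$. With predictions, such access is necessary.

\begin{proposition}\label{prop:blind}
In the unconstrained problem, a randomized algorithm that never evaluates $f$ and achieves $(c,r)$ satisfies $c+3r\le1$.
\end{proposition}
\begin{proof}
Take $N$ predicted and $N$ unpredicted elements. The distribution of $x$ is the same for all objectives $x_e(1-x_{e'})$ with $e\ne e'$. Each has optimum $1$, and for $N^2$ of them the prediction has value $1$. With $\sigma=\sum_ex_e$, summing the guarantees gives
\[
N^2c+(3N^2-2N)r\le\E[\sigma(2N-\sigma)]\le N^2 .
\]
Let $N\to\infty$.
\end{proof}

The point $(t^2,t(1-t))$ has $c+3r=1+(2t-1)(1-t)$. It therefore lies strictly beyond this line for $1/2<t<1$.

\paragraph{Optimal predictions.}
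Some authors require consistency only when the prediction is optimal. Our lower bounds hold under this weaker requirement. In both constructions, for small $\varepsilon$, the target of $p_j$ gives $q_{j-1}$ a coefficient of at least $1/M$. On $0/1$ vectors, the terms of $q_{j-1}$ and $p_j$ then sum to at most the weight $M^{2j-1}$ of $p_j$. So $P$ is optimal in every $I_k$ with $e_k\in P$, and these are the only instances on which Lemma~\ref{lem:test} uses consistency.

\paragraph{Monotone objectives.}
We record the elementary monotone case for comparison. Let $d\ge2$ and set all targets to $0$, so that the objectives are linear. Lemma~\ref{lem:test} and one row containing a predicted element give $c+(d-1)r\le1$, even with randomization. By Lemma~\ref{lem:block}, Algorithm~\ref{alg:det} achieves $(u,\ell)$ on monotone submodular objectives. The monotone frontier is thus $c=1-\eta+\eta/d$, $r=\eta/d$. For $d\ge2$, the best robustness with $c-r=1-\eta$ is as follows.
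\begin{center}
\begin{tabular}{l|cc}
 & deterministic & randomized\\\hline
monotone submodular & $\eta/d$ & $\eta/d$\\
non-negative submodular & $\eta^2(d-1)/d^2$ & $\eta(d-1)/d^2$
\end{tabular}
\end{center}

The linear instances also show that Theorem~1 of \cite{TD} cannot hold as stated. For $d=2$, a $0/1$ matrix, $\lambda=\mu=1$ and their confidence parameter equal to $1/10$, it asserts $c=10/11$ and $r=c/(2\ln21+1)>0.128$. This violates $c+r\le1$. None of our proofs relies on that theorem.

\section{Ad-Auctions with Non-Monotone Valuations}\label{sec:ads}

\paragraph{Problem.}
There are $m$ buyers. Buyer $i$ has a non-negative submodular valuation $f_i$ on sets of items, with multilinear extension $F_i$. This includes budget-capped bids, and it allows additional ads to lower the value of a campaign.

Each item $e$ arrives with at most one predicted buyer. The algorithm fixes $x_{i,e}\ge0$ with $\sum_ix_{i,e}\le1$, and its value is $\sum_iF_i(x_i)$. If $P_i$ is the set of items predicted for $i$, then $\cP(I)=\sum_if_i(P_i)$. Rounding each item independently preserves the value, so $\cO(I)$ is attained by disjoint sets of items.

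\subsection{The algorithm}

For $\eta=0$, follow the prediction. Otherwise put $t=1-\eta/2$ and $a=(1-t)/t\in(0,1]$. Algorithm~\ref{alg:ads} serves a buyer only if its marginal value exceeds a multiple of the total gain from the item. The multiple is smaller for the predicted buyer.

\begin{algorithm}[ht]
\caption{Deterministic algorithm for submodular ad allocation.}\label{alg:ads}
\begin{algorithmic}[1]
\FOR{each arriving item $e$}
\STATE Let $\delta_{i,e}=\nabla_eF_i(x_i)$, where the coordinates not yet decided are $0$.
\STATE Set $\theta_{i,e}\gets a$ if $e\in P_i$, and $\theta_{i,e}\gets1/a$ otherwise.
\STATE Let $G_e\ge0$ solve $G_e=\sum_i(\delta_{i,e}-\theta_{i,e}G_e)^+$.
\STATE Set $x_{i,e}\gets1-\theta_{i,e}G_e/\delta_{i,e}$ if $\delta_{i,e}>\theta_{i,e}G_e$, and $x_{i,e}\gets0$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The number $G_e$ exists and is unique, since the right-hand side is continuous, non-negative and non-increasing in $G_e$. By construction,
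\begin{equation}\label{eq:ads}
\sum_ix_{i,e}\delta_{i,e}=G_e,\qquad(1-x_{i,e})\delta_{i,e}\le\theta_{i,e}G_e .
\end{equation}
In particular, $\cA(I)=\sum_if_i(\emptyset)+\sum_eG_e$.

\begin{lemma}\label{lem:ads-feasible}
The allocation is feasible. Moreover, $x_{i,e}\le t$ for all $i$ and $e$, and $x_{i,e}\le1-t$ if $e\notin P_i$.
\end{lemma}
\begin{proof}
If $G_e=0$, nothing is allocated. Otherwise the shares $g_i=x_{i,e}\delta_{i,e}/G_e$ are non-negative and sum to $1$, and
\[
x_{i,e}=\frac{g_i}{g_i+\theta_{i,e}}\le\frac1{1+\theta_{i,e}} .
\]
The last bound equals $t$ for the predicted buyer and $1-t\le t$ for the others. Let $g$ be the share of the predicted buyer, or $0$ if there is none. Then
\[
\sum_ix_{i,e}\le\frac g{g+a}+a(1-g)\le1,
\]
where the second inequality is equivalent to $(1-g)(g+a)\le1$, which holds because $a\le1$.
\end{proof}

\begin{lemma}\label{lem:ads-union}
Let $R_i$ be sampled independently from $x_i$. Let $S_1,\dots,S_m$ be disjoint sets with $\theta_{i,e}\le\theta$ for all $e\in S_i$, where $\theta>0$. Then $\sum_i\E f_i(R_i\cup S_i)\le(1+\theta)\cA(I)$.
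\end{lemma}
\begin{proof}
Add the items of $R_i\cup S_i$ in order of arrival. By submodularity, the marginal value of $e$ is at most its marginal value with respect to the earlier items of $R_i$. The latter has mean $\delta_{i,e}$ and is independent of whether $e\in R_i$. Thus
\[
\E f_i(R_i\cup S_i)\le f_i(\emptyset)+\sum_ex_{i,e}\delta_{i,e}+\sum_{e\in S_i}(1-x_{i,e})\delta_{i,e}.
\]
Sum over $i$, and use \eqref{eq:ads} and $\sum_eG_e\le\cA(I)$.
\end{proof}

\begin{theorem}\label{thm:ads}
For any number $m\ge1$ of buyers with non-negative submodular valuations, the frontier of deterministic fractional algorithms is $c=(1-\eta/2)^2$, $r=\eta^2/4$.
\end{theorem}
\begin{proof}
For the lower bound, give one buyer the unconstrained instances of Section~\ref{sec:lower} and give the others the zero valuation. Lemma~\ref{lem:det-lower} then applies as in Theorem~\ref{thm:det}. It remains to analyze Algorithm~\ref{alg:ads}.

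\smallskip\noindent\emph{Robustness.} Let $(S_i)$ be an optimal allocation. Lemma~\ref{lem:ads-feasible} and Lemma~\ref{lem:sample}, applied to $T\mapsto f_i(T\cup S_i)$, give $\E f_i(R_i\cup S_i)\ge(1-t)f_i(S_i)$. Lemma~\ref{lem:ads-union} with $\theta=1/a$ then yields $(1-t)\cO(I)\le\cA(I)/(1-t)$.

\smallskip\noindent\emph{Consistency.} Outside $P_i$ we have $x_{i,e}\le1-t$, so $\E f_i(R_i\cup P_i)\ge tf_i(P_i)$. Lemma~\ref{lem:ads-union} with $\theta=a$ yields $t\,\cP(I)\le\cA(I)/t$.
\end{proof}

\section{Conclusion}

For submodular objectives in the packing model of \cite{TD}, the cost of dropping monotonicity is now known exactly. With row sparsity $d\ge2$, randomized algorithms lose a factor $1-1/d$ in robustness, and deterministic ones lose a further factor $\eta$. Without constraints, the optimal randomized algorithm has to inspect the objective, and it beats the coin flip.

We have not determined the randomized frontier of ad allocation with several buyers. Our results place it between the line $c+3r=1$ and the curve $r=\sqrt c-c$. It would also be interesting to find the exact frontiers when the singleton values lie in a known bounded range, since our tight instances use exponentially growing weights.

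\begin{thebibliography}{99}
\bibitem{BMS} É. Bamas, A. Maggiori, O. Svensson. The primal-dual method for learning augmented algorithms. \emph{NeurIPS}, 2020.
\bibitem{BE} A. Borodin, R. El-Yaniv. \emph{Online Computation and Competitive Analysis}. Cambridge University Press, 1998.
\bibitem{BFNS} N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints. \emph{SODA}, 2014.
\bibitem{BFS} N. Buchbinder, M. Feldman, R. Schwartz. Online submodular maximization with preemption. \emph{SODA}, 2015. arXiv:1501.05801.
\bibitem{CJS} D. Choo, B. Jin, Y. Shin. Learning-augmented online bipartite fractional matching. 2025.
\bibitem{FMV} U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. \emph{SIAM Journal on Computing}, 40(4), 2011.
\bibitem{GNS} A. Ganz, P. Nuti, R. Schwartz. A tight competitive ratio for online submodular welfare maximization. \emph{ESA}, 2023.
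\bibitem{GLS} E. Grigorescu, Y.-S. Lin, M. Song. A simple learning-augmented algorithm for online packing with concave objectives. arXiv:2406.03574, 2024.
\bibitem{GRST} A. Gupta, A. Roth, G. Schoenebeck, K. Talwar. Constrained non-monotone submodular maximization: offline and secretary algorithms. \emph{WINE}, 2010.
\bibitem{HCCW} K. Han, Z. Cao, S. Cui, B. Wu. Deterministic approximation for submodular maximization over a matroid in nearly linear time. \emph{NeurIPS}, 2020.
\bibitem{HKFK} C. Harshaw, E. Kazemi, M. Feldman, A. Karbasi. The power of subsampling in submodular maximization. \emph{Mathematics of Operations Research}, 47(2), 2022.
\bibitem{JM} B. Jin, W. Ma. Online bipartite matching with advice: tight robustness-consistency tradeoffs for the two-stage model. \emph{NeurIPS}, 2022.
\bibitem{LMP} A. Lindermayr, N. Megow, L. Paul. Consistency--robustness tradeoffs for online bipartite allocation with multiple stages. arXiv:2609.15837, 2026.
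\bibitem{LV} T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. \emph{Journal of the ACM}, 68(4), 2021.
\bibitem{MNS} M. Mahdian, H. Nazerzadeh, A. Saberi. Online optimization with uncertain information. \emph{ACM Transactions on Algorithms}, 8(1), 2012.
\bibitem{TD} Nguyễn Kim Thắng, C. Dürr. Online primal-dual algorithms with predictions for packing problems. arXiv:2110.00391, 2021.
\end{thebibliography}

\end{document}
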